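\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Wh}{\widehat W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Var}{Var}

\title{Weak scalability of stochastic BDDC algorithms\\ for lognormal diffusion in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate gradient iteration counts of balancing domain decomposition by constraints (BDDC) algorithms are estimated for two-dimensional diffusion problems. The logarithm of the coefficient is a Gaussian field with squared exponential covariance and variance $\sigma^2$. The number $N$ of square subdomains grows, while $H/h$ and the ratio of the correlation length to the subdomain size stay fixed. The primal constraints do not depend on the sample, and the error is measured in the mean square energy norm for the worst deterministic load.

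In this setting exact BDDC is not weakly scalable, even with deluxe scaling. Neither is a symmetric stochastic BDDC algorithm, of any Polynomial Chaos degree, that is built from fewer than $4H/h-2$ Karhunen--Lo\`eve variables per subdomain and is positive definite at the zero field. The error stays above a positive floor for $\exp(c\sigma\sqrt{\log N})$ iterations. For the exact and mean-based algorithms with $\rho$-scaling, this exponent has the correct order and the floor is $\exp(-\Theta(\sigma^{-2}))$ as $\sigma\to0$.

Scalability is restored by local problems that majorize the coefficient, such as a precomputed Laplacian multiplied by the subdomain maximum. For every variance, a small tolerance $\eps$ is then reached in $\exp(O(\sigma\sqrt{\log(1/\eps)}))$ iterations uniformly in $N$, although the condition number diverges. This exponent also has the correct order.
\end{abstract}

\section{Introduction}

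Sampling methods for elliptic equations with random coefficients solve one linear system per sample. They are most demanding when the domain contains many correlation lengths, since the numbers of unknowns and of random variables are then both large. Domain decomposition suits such problems. Each processor can be given a subdomain about one correlation length wide, on which a few random variables describe the coefficient well. The basic question is that of weak scalability: does the number of conjugate gradient (CG) iterations stay bounded as more such subdomains are added?

The balancing domain decomposition by constraints (BDDC) method \cite{Doh} has a condition number $O((1+\log(H/h))^2)$ when the coefficient varies little inside each subdomain \cite{MD,TW}. Weak scalability is usually identified with a bound of this kind \cite{DJNT}. A lognormal coefficient, however, varies strongly in a small but positive fraction of the subdomains. Adaptive constraints \cite{MS} control the condition number, at the price of local eigenvalue problems for every sample.

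Offline-online methods aim to remove the local set-up from the sampling loop. Local Karhunen--Lo\`eve (KL) and Polynomial Chaos (PC) expansions are used for this purpose in \cite{Con,Reis}, and libraries of precomputed solvers in \cite{Ven,KMV}. Tu and Zhang \cite{TZ} apply local KL and PC expansions to the components of BDDC. They assume a sample-independent bound for the averaging operator. For a fixed mesh, they show that the method is well conditioned with probability tending to one as the truncations are removed. They point out that its weak scalability depends only on the CG iteration count, and they test this count with a fixed correlation length and up to $256$ subdomains.

The available convergence theory does not decide the question. Herrmann \cite{Her} proves convergence in mean of iterative solvers for lognormal problems on a fixed domain, using moments of the global contrast, and these grow with the domain. Arguments that discard a few outlying eigenvalues \cite{GH} do not apply, because here the number of outliers is proportional to the number $N$ of subdomains.

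In this paper we settle the question for the lognormal model of \cite{TZ}, with $H/h$ fixed and the correlation length proportional to $H$. The primal constraints are independent of the sample. Let $R_N(k)$ be the relative root mean square energy error after $k$ iterations in exact arithmetic, for the worst deterministic load.
\begin{enumerate}
\item \emph{Exact and stochastic BDDC are not weakly scalable.} For large $N$,
\[
R_N(k)\ge \exp(-C/\sigma^2)\qquad\text{for all } k\le \exp\bigl(c\sigma\sqrt{\log N}\bigr).
\]
This holds for exact BDDC with $\rho$-, stiffness or deluxe scaling. It also holds, for every PC degree, for symmetric stochastic BDDC algorithms that use fewer than $4H/h-2$ local KL variables and are positive definite at the zero field (Theorem \ref{th:floor}).
\item \emph{There is a threshold in the tolerance.} For the exact and mean-based algorithms with $\rho$-scaling, the iteration count is bounded in $N$ above a tolerance $\eps_*$ and unbounded below it, and $\log(1/\eps_*)\asymp\sigma^{-2}$ as $\sigma\to0$. For small tolerances the logarithm of the count is of order $\sigma\sqrt{\log N}$ (Corollary \ref{cor}).
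\item \emph{One number per subdomain restores scalability.} If the local problems majorize the coefficient in the sense of Definition \ref{def:reg}, then for every variance and all large $k$,
\[
\exp(-C\sigma^{-2}\log^2k)\le\sup_NR_N(k)\le\exp(-c\sigma^{-2}\log^2k),
\]
although the condition number tends to infinity (Theorems \ref{th:sharp} and \ref{th:scal}). A precomputed Laplacian multiplied by the subdomain maximum of the coefficient is enough.
\end{enumerate}
Thus, for small tolerances and large $N$, a very crude offline preconditioner needs fewer iterations than the exact one.

The reason is an asymmetry of CG. A residual polynomial can ignore a small spectral mass near zero, as is known from ill-posed problems \cite{NP}. It cannot ignore a lognormal tail at infinity, because a lognormal density is not determined by its moments. The relation of CG to the moment problem is classical \cite{LS}, and the same indeterminacy obstructs generalized PC expansions in a lognormal variable \cite{EMSU}. The work lies in controlling the spectral measure of the BDDC operator uniformly in $N$. For the lower bounds we adapt the estimate of Wegner \cite{Weg} and Hislop and M\"uller \cite{HM} for the density of states of the Anderson model. We combine it with an interpolation argument in the spirit of Hamburger's criterion, see \cite{BS}. For the upper bounds we estimate the sensitivity to local changes of the coefficient, an idea familiar from stochastic homogenization \cite{GO}.

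Section 2 introduces the model. Section 3 recalls BDDC and defines weak scalability, and Section 4 describes the stochastic algorithms. The lower and upper bounds are proved in Sections 5 and 6. Section 7 discusses their scope.

\section{A lognormal elliptic equation and its discretization}

Let $\Omega=(0,N_s)^2$, $N_s\ge2$, be divided into $N=N_s^2$ unit squares $\Omega_i$. Each of them is divided into $n^2$ squares of side $h=1/n$, and these are cut into triangles $K$ by parallel diagonals. Thus $H=1$ and $H/h=n$. We consider
\[
-\nabla\cdot(\kappa\nabla U)=f\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega,
\]
with a deterministic load $f\in L^2(\Omega)$. Let $a$ be the centered Gaussian field on $\mathbb R^2$ with
\begin{equation}\label{cov}
\E\,a(x)a(y)=\sigma^2\exp(-|x-y|^2/l),\qquad 0<\sigma\le\sigma_0 .
\end{equation}
Here $l$ and $\sigma_0$ are arbitrary and fixed. On $K$ we put $\kappa=\exp(a_K)$, where $a_K$ is the value of $a$ at the barycenter. After rescaling to the unit square, this is the model of \cite{TZ} with $l/N$ in place of $l$ and without a global KL truncation. We write $|a|_i=\max_{K\subset\Omega_i}|a_K|$.

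From now on $U$ is the continuous piecewise linear finite element solution. Symmetric bilinear forms are identified with their matrices, and $F(v)$ means $F(v,v)$. The energies are $A_i(v)=\int_{\Omega_i}\kappa|\nabla v|^2$ and $A=\sum_iA_i$.

We need two standard Gaussian inequalities. The second is the spectral gap of the Gibbs sampler, see \cite{Amit}.

\begin{lemma}\label{l:gauss}
There is $C=C(n,l)$ such that, for every square integrable function $\Phi$ of $(a_K)$ and every vector $g=(g_K)$,
\begin{align}
\E|\Phi(a+g)|&\le\exp\Bigl(C\sigma^{-2}\sum_Kg_K^2\Bigr)\bigl(\E\,\Phi(a)^2\bigr)^{1/2},\label{shift}\\
\Var\Phi&\le C\sum_K\E\Var\bigl(\Phi\mid a_{K'},\,K'\ne K\bigr).\label{es}
\end{align}
\end{lemma}

\begin{proof}
The barycenters lie in $(h/3)\mathbb Z^2$. The covariance matrix $\Sigma$ of $(a_K)$ is therefore a principal submatrix of a Toeplitz matrix whose symbol is a periodized Gaussian. This symbol is continuous and positive, so $c\sigma^2I\le\Sigma\le C\sigma^2I$. The density of $a+g$ with respect to the law of $a$ has second moment $\exp(g^T\Sigma^{-1}g)$, which gives \eqref{shift}.

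In the linear span of the $a_K$, let $\Pi_K$ be the orthogonal projection onto the span of the $a_{K'}$, $K'\ne K$. Then $I-\Pi_K$ projects onto $(\Sigma^{-1}a)_K$. These variables have Gram matrix $\Sigma^{-1}$, so $\sum_K(I-\Pi_K)\ge cI$. On the Wiener chaos of order $q\ge1$, the conditional expectation in \eqref{es} acts as $\Pi_K^{\otimes q}\le\Pi_K\otimes I\otimes\dots\otimes I$ \cite[Chapter 4]{Jan}. Summing over $K$ and $q$ gives \eqref{es}.
\end{proof}

\section{Domain decomposition and exact BDDC algorithms}

Let $W_i$ be the space of finite element traces on $\partial\Omega_i$ that vanish on $\partial\Omega$. The Schur complement $S_i(w_i)$ is the least energy $A_i$ of an extension of $w_i$. A superscript $0$ refers to $\kappa=1$, so that $e^{-|a|_i}S_i^0\le S_i\le e^{|a|_i}S_i^0$. Let $\Wh\subset\prod_iW_i$ be the subspace of continuous functions, and let $S=\sum_iS_i$ on $\Wh$. The trace $u$ of $U$ solves the interface problem with matrix $S$, and $S(u)\le A(U)$.

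The partially assembled space $\Wt\supset\Wh$ consists of those $w\in\prod_iW_i$ that are continuous at the subdomain vertices and in $\nu\ge0$ further linear functionals on each edge, such as the edge average. These functionals are independent of the sample and invariant under translations. We assume $n\ge8\nu+3$. The choice in \cite{TZ} is $\nu=0$.

The averaging operator $E_D:\Wt\to\Wh$ keeps the vertex values. On the edge between $\Omega_i$ and $\Omega_j$ it is given by
\[
E_Dw=D_{ij}w_i+D_{ji}w_j,\qquad D_{ij}+D_{ji}=I .
\]
Hence $E_Dv=v$ for $v\in\Wh$. All our preconditioners have the form
\begin{equation}\label{prec}
M^{-1}=E_DP^{-1}E_D^T,\qquad P(w)=\sum_iP_i(w_i)\ \text{ on }\Wt .
\end{equation}
The symmetric form $P_i$ is a function of the values $a_K$ in $\Omega_i$, and $D_{ij}$ is a function of those in $\Omega_i\cup\Omega_j$. Away from $\partial\Omega$ these functions are invariant under translations and independent of $N$. We assume that $P$ is almost surely invertible.

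\begin{defn}
The preconditioner is \emph{exact} if $P_i=S_i$ and, for every $y>0$, the matrix $D_{ij}$ has Lipschitz constant at most $Ce^{Cy}$ on $\{|a|_i,|a|_j\le y\}$.
\end{defn}

This includes stiffness scaling and deluxe scaling. It also includes the $\rho$-scaling $D_{ij}=\rho_i/(\rho_i+\rho_j)$, with $\rho_i$ the mean or the maximum of $\kappa$ on $\Omega_i$.

The operator $T=M^{-1}S$ is self-adjoint with respect to $S$. Let $\mu$ be the spectral measure of $u$, so that $S(p(T)u)=\int p^2d\mu$, and put
\[
e_k=\min\Bigl\{\int p^2\,d\mu:\ \deg p\le k,\ p(0)=1\Bigr\}.
\]
If $P$ is positive definite, $e_k$ is the squared energy error after $k$ CG steps from the zero initial guess. In any case, it is the least squared error in the Krylov space. When $P$ is positive definite we also have the standard relations
\begin{equation}\label{ext}
\lambda_{\max}(T)=\max_{w\in\Wt}\frac{S(E_Dw)}{P(w)},\qquad
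\lambda_{\min}(T)\ge\min_{v\in\Wh}\frac{S(v)}{P(v)} .
\end{equation}

In a sampling method the load is fixed before the samples are drawn. This leads to the following definition.

\begin{defn}
With the supremum taken over the deterministic loads for which $U\ne0$, let
\[
R_N(k)=\sup_f\Bigl(\frac{\E\,e_k}{\E A(U)}\Bigr)^{1/2},\qquad
\eps_*=\lim_{k\to\infty}\sup_NR_N(k),
\]
and let $k_N(\eps)=\inf\{k:R_N(k)\le\eps\}$. The algorithm is \emph{weakly scalable} if $\eps_*=0$.
\end{defn}

The count $k_N(\eps)$ is bounded in $N$ for $\eps>\eps_*$ and unbounded for $\eps<\eps_*$.

\section{Stochastic BDDC algorithms}

\subsection{Preconditioners from local KL and PC expansions}

\begin{defn}\label{def:KL}
Let $\xi^{(i)}$ be a vector of $M_{KL}<4n-2$ linear functionals of the values $a_K$ in $\Omega_i$, the same in each subdomain. The preconditioner is \emph{KL-based} if
\begin{itemize}
\item $P_i$ is a function of $\xi^{(i)}$, and $D_{ij}$ is a function of $(\xi^{(i)},\xi^{(j)})$;
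\item these functions are continuous near $0$, and $P$ is positive definite when $a=0$.
\end{itemize}
\end{defn}

The mean-based preconditioner is the case $M_{KL}=0$. In \cite{TZ}, $\xi^{(i)}$ consists of the projections onto the leading local KL modes, which we take to be evaluated from the mesh values. PC expansions approximate three local matrices: the dual block $B_i$ of the inverse of the constrained Neumann matrix, the dual part $\Psi_i$ of the coarse basis, and the coarse matrix $S_\Pi^{(i)}$. Block elimination shows that the resulting preconditioner is \eqref{prec} with
\[
P_i(w_i)=(w_\Delta-\Psi_iw_\Pi)^TB_i^{-1}(w_\Delta-\Psi_iw_\Pi)+w_\Pi^TS_\Pi^{(i)}w_\Pi ,
\]
where $w_\Delta$ and $w_\Pi$ are the dual and primal parts of $w_i$.

For both the Galerkin and the collocation construction, and for every degree, these matrices are rational in $\xi^{(i)}$. Suppose that $B_i$ and $S_\Pi^{(i)}$ are symmetric or have been symmetrized, as CG requires, and that the scaling is computed continuously from the KL variables. If $P$ is well defined and positive definite at $a=0$, then it is almost surely invertible and the preconditioner is KL-based. It may be indefinite for other samples.

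\subsection{Majorizing preconditioners}

\begin{defn}\label{def:reg}
The preconditioner is \emph{regular} if $D_{ij}=\rho_i/(\rho_i+\rho_j)$ with $\rho_i>0$ and $\rho_i(0)=1$, and if there is $\beta\ge1$ such that, for all $i$ and all fields $a,a'$,
\[
\beta^{-1}S_i^0\le P_i(0)\le\beta S_i^0,\qquad
P_i(a')\le e^{\beta|a'-a|_i}P_i(a),\qquad
\rho_i(a')\le e^{\beta|a'-a|_i}\rho_i(a).
\]
Here the argument indicates the field. The preconditioner is \emph{majorizing} if in addition
\[
P_i\ge\beta^{-1}\rho_iS_i^0,\qquad \rho_i\ge\beta^{-1}\max_{\Omega_i}\kappa .
\]
\end{defn}

The exact preconditioner with $\rho$-scaling and the mean-based one are regular. So is the $\rho$-scaled exact preconditioner of the KL-truncated coefficient, which is the one that the PC expansions approximate. The simplest majorizing preconditioner is
\begin{equation}\label{max}
\rho_i=\max_{\Omega_i}\kappa,\qquad P_i=\rho_iS_i^0 .
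\end{equation}
It is implemented as follows.
\begin{itemize}
\item \emph{Offline.} Factor the constrained Neumann matrix of the Laplacian, once for each type of boundary condition. Compute its coarse basis and its local coarse matrix.
\item \emph{Online.} For each sample, compute the maxima $\rho_i$ and assemble the coarse matrix with the weights $\rho_i$. Run CG with $\rho$-scaling, dividing each stored local solve by $\rho_i$.
\end{itemize}

\begin{remark}\label{r:safe}
More accurate offline approximations can be kept. Choose $r>0$ and let $\tau_i=\exp(\max(|a|_i-r,0))$. Any regular preconditioner becomes majorizing, with a larger constant, when $\rho_i$ is multiplied by $\tau_i^{\beta+1}$ and $P_i$ by $\tau_i^{3\beta+1}$. This follows from $\rho_i\ge e^{-\beta|a|_i}$ and $P_i\ge\beta^{-1}e^{-2\beta|a|_i}\rho_iS_i^0$. The quantities $\rho_i$ and $P_i$ are unchanged where $|a|_i\le r$.
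\end{remark}

\section{Analysis of the algorithms: lower bounds}

In this section the preconditioner is exact or KL-based (case $+$), or majorizing (case $-$). Constants may depend on $n$, $l$, $\sigma_0$, the constraints, and the functions that define $P_i$ and $D_{ij}$. Given these, they do not depend on $N$ or $\sigma$.

We first show that a little mass in each of a sequence of intervals prevents CG from converging.

\begin{lemma}\label{l:interp}
Let $J\ge1$ and $k\ge0$ be integers, let $\lambda_*>0$, and let
\begin{equation}\label{win}
I_j=\bigl(\lambda_*j^6,\ \lambda_*(j+\tfrac12)^6\bigr],\qquad J\le j\le J+k .
\end{equation}
If all $\mu(I_j)$ are positive, then
\[
1\le e_k^{1/2}\sum_{j=J}^{J+k}e^{6J-j}\mu(I_j)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $p$ attain $e_k$. Choose $x_j=\lambda_*y_j^6\in I_j$ with $p(x_j)^2\mu(I_j)\le e_k$, where $j<y_j\le j+\frac12$. Lagrange interpolation gives
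\[
1=p(0)=\sum_j\frac{p(x_j)}{d_j},\qquad d_j=\prod_{i\ne j}\bigl(1-(y_j/y_i)^6\bigr).
\]
Put $z_i=\max(y_i/y_j,\,y_j/y_i)$, so that $z_i\ge1+|i-j|/(3j)$. Then
\[
\log|d_j|=6\sum_{i<j}\log\frac{y_j}{y_i}+\sum_{i\ne j}\log(1-z_i^{-6}).
\]
Since $\log x\ge1-1/x$, the first sum is at least
\[
\sum_{J\le i<j}\frac{j-i-1/2}{j}=\frac{(j-J)^2}{2j}\ge \frac j2-J .
\]
The second sum is at least
\[
6j\int_0^\infty\log\bigl(1-(1+s)^{-6}\bigr)ds=-6j\sum_{m\ge1}\frac1{m(6m-1)}\ge-\frac{\pi^2j}{5}\ge-2j .
\]
Hence $|d_j|\ge e^{j-6J}$.
\end{proof}

Next we show that a local change of the field moves an eigenvalue across a given level, whatever the field is elsewhere. For $t>0$, let $\cN_a(t)$ be the number of eigenvalues of $T$ larger than $t$.

A \emph{block} is a $4\times4$ array of subdomains, and its \emph{core} is the central $2\times2$ array. A \emph{patch} $Z$ is an $L\times L$ array of blocks, and $Z^+$ is $Z$ together with one more layer of blocks. We only use patches for which $Z^+$ does not touch $\partial\Omega$.

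\begin{lemma}\label{l:flow}
There are constants $L$, $r_0\in(0,1]$ and $\lambda_0\ge e$, and a vector $g=(g_K)$ supported in $Z$ and the same for all patches up to translation, with the following property. Let $\mathcal J=[\lambda_0,\infty)$ in case $+$ and $\mathcal J=(0,1/\lambda_0]$ in case $-$. If $|a_K|\le r_0$ on $Z^+$, $t\in\mathcal J$ and $y\ge|\log t|+C$, then
\[
\pm\bigl(\cN_{a+yg}(t)-\cN_a(t)\bigr)\ge1 .
\]
A KL-based preconditioner is the same for $a$ and for all the fields $a+yg$.
\end{lemma}

\begin{proof}
\emph{Localization.} Let $Q(w)=S(E_Dw)$, and let $\ind_\pm$ denote the numbers of positive and negative eigenvalues of a form. The two Schur complements of
\[
\begin{pmatrix}-tS^{-1}&E_D\\E_D^T&-P\end{pmatrix}
\]
give
\begin{equation}\label{inertia}
\cN_a(t)=\ind_+(M^{-1}-tS^{-1})=\ind_+(Q-tP)-\ind_-(P).
\end{equation}
The last term will not depend on $y$, because $P$ is either positive definite or unchanged.

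Let $V_{\rm in}\subset\Wt$ consist of the $w$ with $w_i=0$ outside $Z$, and $V_{\rm out}$ of those with $w_i=0$ in $Z^+$. These spaces are orthogonal for both $Q$ and $P$. Their sum has codimension at most $C_0L$, with $C_0=C_0(n)$. The forms on $V_{\rm out}$ do not depend on $y$, and those on $V_{\rm in}$ depend only on the field in $Z^+$.

Let $m(y)$ be $\ind_+(Q-tP)$ on $V_{\rm in}$ for the field $a+yg$. By \eqref{inertia}, the difference $\cN_{a+yg}(t)-\cN_a(t)$ is within $C_0L$ of $m(y)-m(0)$. We fix $L$ with $L^2\ge C_0L+1$, and it remains to prove $\pm(m(y)-m(0))\ge L^2$. The vector $g$ will consist of one copy of a vector $g_0$ in each core.

\emph{Case $+$.} At $a=0$ the form $P$ is positive definite on $V_{\rm in}$. By continuity we can choose $r_0$ and $\lambda_0$ so that $P$ is bounded and positive definite there, with $Q\le\lambda_0P$, whenever $|a_K|\le r_0$ on $Z^+$. Then $m(0)=0$. We will find in each core a function $w\in\Wt$, supported in the core, such that
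\begin{equation}\label{gadget}
P(w)\le C,\qquad Q(w)\ge ce^y\qquad\text{for the field }a+yg .
\end{equation}
Functions from different cores are orthogonal for $Q$ and $P$. Hence \eqref{gadget} gives $m(y)\ge L^2$ once $y\ge\log t+C$.

Let the preconditioner be KL-based. A subdomain has $4n-2>M_{KL}$ triangles with a side on its boundary. There is therefore a vector $g_0$ on these triangles whose KL variables vanish and which equals $1$ on one of them, say $K$. Place $g_0$ in a subdomain of the core so that a boundary side of $K$ lies on an inner edge of the core. Let $w\in\Wh$ be the nodal basis function of an endpoint of this side that is not a subdomain vertex. The shift does not change $P$ or $E_D$. Every extension of $E_Dw=w$ has energy at least $ce^y$ on $K$. This proves \eqref{gadget}.

Let the preconditioner be exact, and let $x_0$ be the center of the core. Let $g_0$ be the indicator of the $4\nu+1$ disjoint closed rings
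\[
(2j-1)h\le|x-x_0|_\infty\le2jh,\qquad 1\le j\le4\nu+1 .
\]
They lie inside the core because $n\ge8\nu+3$. There is a finite element function $v$ that is constant on each ring, vanishes at all other nodes, and is annihilated by the $4\nu$ constraints on the inner edges. We normalize it so that $|v|\le1$ and $v=1$ on one ring.

For each subdomain $\Omega_i$ of the core, let $w^{(i)}\in\Wt$ be the trace of $v$ on $\partial\Omega_i$, with all other components zero. As $\nabla v=0$ on the rings, $P(w^{(i)})\le A_i(v)\le C$. The four functions $E_Dw^{(i)}$ add up to the trace of $v$, so one of them is at least $1/4$ at an interface node of the chosen ring. This function vanishes on the two inner edges that do not belong to its subdomain, and the ring meets these edges. Each of its extensions therefore has energy at least $ce^y$ on the ring. This proves \eqref{gadget} for any scaling.

\emph{Case $-$.} Take $r_0=1$. Since the weights $D_{ij}$ are positive scalars, the space $E_DV_{\rm in}$ does not depend on the field. Its dimension $d$ is the rank of $Q$ on $V_{\rm in}$. By compactness, the nonzero eigenvalues of $Q$ relative to $P$ on $V_{\rm in}$ exceed some $1/\lambda_0$ when $|a_K|\le1$ on $Z^+$. Thus $m(0)=d$.

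Let $g_0=-1$ on the triangles around one interior node of an inner edge of the core, and $g_0=0$ elsewhere. The $w\in V_{\rm in}$ for which $E_Dw$ is supported at these $L^2$ nodes form a subspace of codimension $d-L^2$. Each subdomain contains an unshifted triangle, so $P_i\ge cS_i^0$ for the field $a+yg$. On the subspace we get $Q\le Ce^{-y}P$. Hence $m(y)\le d-L^2$ once $y\ge|\log t|+C$.
\end{proof}

Each patch can move an eigenvalue through a given interval, but a single eigenvector cannot be sensitive to many patches. This forces the interval to contain many eigenvalues. We write $\cN(I)$ for their number.

\begin{lemma}\label{l:dos}
Let $I=(t_1,t_2]\subset\mathcal J$ with $t_1>0$ and $\log(t_2/t_1)\ge\delta>0$. Let $Y=\sup_I|\log t|$. For $N\ge C$,
\[
\E\,\cN(I)\ge cN\delta^2\exp(-CY^2/\sigma^2),\qquad \Var\cN(I)\le CN .
\]
\end{lemma}

\begin{proof}
A change of one value $a_K$ changes $S^{-1}$, $E_D$ and $P^{-1}$ by matrices of bounded rank. By \eqref{inertia} it changes $\cN(I)$ by at most $C$. The variance bound follows from \eqref{es}.

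Choose $\phi\in C^1(\mathbb R)$ increasing from $0$ to $1$, with $\phi'$ supported in $I$ and $t\phi'(t)\le2/\delta$. Put
\[
\Xi(a)=\operatorname{tr}\phi(T)=\int\phi'(t)\,\cN_a(t)\,dt .
\]
Fix a patch, and let $\mathcal G$ be the event that $|a_K|\le r_0$ on $Z^+$. Its probability is at least $c$, because $\sigma\le\sigma_0$. On $\mathcal G$, Lemma \ref{l:flow} gives
\begin{equation}\label{net}
|\Xi(a+y_1g)-\Xi(a)|\ge1,\qquad y_1=Y+C .
\end{equation}

Let $(\lambda,\psi)$ run through the eigenpairs of $T$ with $\lambda\in I$, with the $\psi$ orthonormal for $S$. Put $w=\lambda^{-1}P^{-1}E_D^TS\psi$. The vectors $\lambda^{1/2}w$ are orthonormal for $P$. Along $a+yg$ all matrices are locally Lipschitz in $y$. Denoting derivatives by dots, we have for almost every $y$
\[
\dot\Xi=\operatorname{tr}\bigl(\phi'(T)\dot T\bigr)
=\sum_{\lambda\in I}\lambda\phi'(\lambda)\bigl[\dot S(\psi)+2S(\psi,\dot E_Dw)-\lambda\dot P(w)\bigr].
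\]
Define
\[
\Phi_Z=\sum_{\lambda\in I}\ \sum_{\Omega_i\subset Z^+}\bigl(S_i(\psi)+\lambda P_i(w)\bigr).
\]
In the KL-based case $\dot E_D=\dot P=0$, and we omit the terms $\lambda P_i(w)$ from $\Phi_Z$. In the other cases all $P_i$ are positive semidefinite. Thus $0\le\Phi_Z\le C$, since the local forms have bounded rank. Moreover $\sum_Z\Phi_Z\le2\cN(I)$ for any family of patches with disjoint $Z^+$.

We have $\pm\dot S_i\le CS_i$ and, in the exact and majorizing cases, $\pm\dot P_i\le CP_i$. These derivatives vanish outside $Z$. On an edge, $\dot E_Dw=\dot D_{ij}(w_i-w_j)$. The two traces agree at a vertex, so $|w_i-w_j|^2\le C(S_i^0(w_i)+S_j^0(w_j))$. On $\mathcal G$ and for $0\le y\le y_1$, the field is bounded by $CY$ in $Z^+$. Using also $\lambda^{-1}\le e^Y$, we obtain
\[
|\dot\Xi|\le C\delta^{-1}e^{CY}\Phi_Z(a+yg).
\]
By \eqref{net}, \eqref{shift} and $\Phi_Z^2\le C\Phi_Z$,
\[
c\le C\delta^{-1}e^{CY}\int_0^{y_1}\E\,\Phi_Z(a+yg)\,dy
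\le C\delta^{-1}e^{CY^2/\sigma^2}\bigl(\E\,\Phi_Z(a)\bigr)^{1/2}.
\]
Here we used $Y\ge1$ and $\sigma\le\sigma_0$. Squaring and summing over $cN$ patches with disjoint $Z^+$ completes the proof.
\end{proof}

To pass from eigenvalues to $\mu$ we average over loads. Let $b_i$ be centered Gaussian linear functionals on $W_i$ with $\E\,b_i(v)^2=S_i^0(v)$, independent of each other and of $a$. Take the load vector that equals $b=\sum_ib_i$ on the interface and vanishes at the interior nodes. Every load vector comes from some $f\in L^2(\Omega)$.

\begin{lemma}\label{l:load}
For this load, $\E A(U)\le CN$. Let $I_j$ be finitely many intervals as in Lemma \ref{l:dos}, with $\E\,\cN(I_j)\ge2\theta_jN$ and $0<\theta_j\le1$. With probability at least $1-CN^{-1}\sum_j\theta_j^{-2}$,
\[
A(U)\le CN\qquad\text{and}\qquad \mu(I_j)\ge c\,\theta_j^2N\ \text{ for all }j .
\]
\end{lemma}

\begin{proof}
The variables $\chi_i=\sup_vb_i(v)^2/S_i^0(v)$ are independent and chi-square, with at most $4n$ degrees of freedom. From $A(U)=S(u)=b(u)$ and the Cauchy--Schwarz inequality,
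\[
A(U)\le\sum_i\chi_ie^{|a|_i}\le\sum_i\bigl(\chi_i^2+e^{2|a|_i}\bigr).
\]
The last sum has mean at most $CN$ and, by \eqref{es}, variance at most $CN$. By Chebyshev's inequality and Lemma \ref{l:dos}, outside an event of the allowed probability this sum is at most $C_*N$ and $\cN(I_j)\ge\theta_jN$ for all $j$.

Then at most $\theta_jN/(8n)$ subdomains have $e^{|a|_i}>8nC_*/\theta_j$. Let $V$ consist of the functions in the spectral subspace of $I_j$ that vanish on the boundaries of these subdomains. We have $\dim V\ge\theta_jN/2$, and $S\le C\theta_j^{-1}S^0$ on $V$. Since $S(u,\psi)=b(\psi)$,
\begin{equation}\label{chi}
\mu(I_j)\ge\max_{\psi\in V}\frac{b(\psi)^2}{S(\psi)}\ge c\,\theta_j\max_{\psi\in V}\frac{b(\psi)^2}{S^0(\psi)} .
\end{equation}
Given $a$, the last maximum is chi-square with $\dim V$ degrees of freedom. It exceeds half of its mean except with probability $16/(\theta_jN)$.
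\end{proof}

\begin{theorem}\label{th:floor}
Let the preconditioner be exact or KL-based. There are $c,C>0$, and $N_0$ depending also on $\sigma$, such that
\[
R_N(k)\ge\exp(-C/\sigma^2)\qquad\text{for } N\ge N_0\text{ and } k\le\exp\bigl(c\sigma\sqrt{\log N}\bigr).
\]
In particular, the algorithm is not weakly scalable. Moreover, there are deterministic loads $f_N$ for which $e_k\ge\exp(-2C/\sigma^2)A(U)$ holds for all these $k$, with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
It suffices to treat the largest such $k$. Take $J=\lceil\sigma^{-2}\rceil\le C\sigma^{-2}$ and $\lambda_*=\lambda_0J^{-6}$ in \eqref{win}. Lemma \ref{l:dos} applies to $I_j$ with $\delta=1/j$ and $Y\le C\log(2j/J)$. We may therefore use Lemma \ref{l:load} with
\[
\theta_j=\exp\bigl(-CJ\log^2(2j/J)\bigr).
\]
If $c$ is small and $N$ is large, then $\theta_j\ge N^{-1/4}$ for $j\le J+k$. The exceptional probability is then at most $C(k+1)N^{-1/2}$, which tends to zero. Outside the exceptional event, Lemma \ref{l:interp} gives
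\[
1\le C\Bigl(\frac{e_k}N\Bigr)^{1/2}\sum_{j\ge J}\exp\bigl(6J-j+CJ\log^2(2j/J)\bigr)\le\Bigl(\frac{e_k}N\Bigr)^{1/2}e^{C'J},
\]
because $C\log^2(2x)\le x/2+C''$ for $x\ge1$.

Thus $e_k\ge e^{-2C'J}N$ and $A(U)\le CN$ with probability tending to one, jointly in $a$ and $b$. Fubini's theorem provides the loads $f_N$. For each fixed $b$, the mean of $e_k$ over $a$ is at most $R_N(k)^2$ times the mean of $A(U)$. Averaging over $b$ gives $\frac12e^{-2C'J}N\le CR_N(k)^2N$.
\end{proof}

\begin{theorem}\label{th:sharp}
For a majorizing preconditioner and every $k$,
\[
\liminf_{N\to\infty}R_N(k)\ge\exp\bigl(-C\sigma^{-2}\log^2(k+2)\bigr).
\]
The condition number of $T$ tends to infinity in probability as $N\to\infty$.
\end{theorem}

\begin{proof}
Repeat the previous proof with $J=1$, $\lambda_*=\lambda_0^{-1}(k+2)^{-6}$ and $\theta_j=\theta=\exp(-C\sigma^{-2}\log^2(k+2))$. It gives the first claim, and it shows that $e_k\ge c\,\theta^2A(U)$ with probability tending to one. If the condition number is at most $\bar C$, then $e_k\le4\exp(-4k/\sqrt{\bar C})A(U)$. For any fixed $\bar C$, these two bounds are incompatible when $k$ is large.
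\end{proof}

\section{Analysis of the algorithms: upper bounds}

In this section the preconditioner is regular and the deterministic load is arbitrary. Except in Corollary \ref{cor}, constants depend only on $l$, $\sigma_0$ and $\beta$. The mesh enters through
\[
\Lambda=(1+\log(H/h))^2 .
\]
Let $\vartheta_{ij}$ keep the values at the interior nodes of the edge between $\Omega_i$ and $\Omega_j$ and set the other values to zero. We use the classical edge estimate \cite{MT,TW}: with an absolute constant $C$,
\begin{equation}\label{edge}
S_i^0\bigl(\vartheta_{ij}(w_j-w_i)\bigr)\le C\Lambda\bigl(S_i^0(w_i)+S_j^0(w_j)\bigr),\qquad w\in\Wt .
\end{equation}

Write $j\sim i$ if $j=i$ or the two subdomains share an edge. Let $\Omega_i^*\subset\mathbb R^2$ be the square of side $5$ concentric with $\Omega_i$. For a continuous function $g$, a prime marks quantities that belong to the field $a+g$. We put
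\[
\omega_i=\exp\|a\|_{L^\infty(\Omega_i^*)},\qquad \gamma_i=\|g\|_{L^\infty(\Omega_i^*)},\qquad\gamma=\max_i\gamma_i .
\]

\begin{lemma}\label{l:local}
There is $C_1\ge1$ such that, for all $w\in\Wt$,
\begin{gather}
P_i\le C\omega_i^{C_1}S_i,\qquad S(E_Dw)\le C\Lambda\sum_j\omega_j^{C_1}P_j(w),\label{loc1}\\
S_i\bigl((E_D'-E_D)w\bigr)\le C\Lambda\Bigl(\min_{j\sim i}\gamma_j^2\omega_j^{C_1}\Bigr)\sum_{j\sim i}P_j(w).\label{loc2}
\end{gather}
For a majorizing preconditioner, $\lambda_{\max}(T)\le C\Lambda$ for every sample.
\end{lemma}

\begin{proof}
On $\partial\Omega_i$ we have $E_Dw=w_i+\sum_jD_{ji}\vartheta_{ij}(w_j-w_i)$. The forms $S_i$, $P_i$ and $S_i^0$ are equivalent within a factor $Ce^{C|a|_i}$. Also $|D'_{ji}-D_{ji}|\le\beta(|g|_i+|g|_j)$. If $j\sim i$, then $\Omega_j^*$ contains $\Omega_i$ and all its neighbors. Now \eqref{edge} gives \eqref{loc1} and \eqref{loc2}.

In the majorizing case we use $S_i\le\beta\rho_iS_i^0\le\beta^2P_i$ and $\rho_iD_{ji}^2\le\min(\rho_i,\rho_j)$. They give $S(E_Dw)\le C\Lambda P(w)$, and \eqref{ext} applies.
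\end{proof}

We estimate the tails of $\mu$ with two rational filters, which serve only in the analysis. Given $s>0$ and $v\in\Wh$, let $w\in\Wt$ minimize $S(v-E_Dw)+sP(w)$, and put $x=v-E_Dw$. Then
\begin{gather}
S(x,E_D\varphi)=sP(w,\varphi)\qquad\text{for all }\varphi\in\Wt,\label{euler}\\
S(v)=S(x)+2sP(w)+S(E_Dw).\label{pyth}
\end{gather}
Equation \eqref{euler} gives $x=s(s+T)^{-1}v$ and $E_Dw=T(s+T)^{-1}v$.

Fix $t\ge1$ and an integer $m\ge1$. Starting from $v_0=u$, let $(x_\alpha,w_\alpha)$ belong to $v_\alpha$, and continue in one of two ways:
\[
\text{lower filter: } s=1/t,\ \ v_{\alpha+1}=x_\alpha;\qquad
\text{upper filter: } s=\Lambda t,\ \ v_{\alpha+1}=E_Dw_\alpha .
\]
For either filter, the energy located in $\Omega_i$ is measured by
\[
F_i=A_i(U)+\sum_{\alpha=0}^{m-1}\bigl(S_i(v_\alpha)+S_i(x_\alpha)+sP_i(w_\alpha)\bigr).
\]
By \eqref{pyth}, $\sum_iF_i\le(2m+1)A(U)$.

\begin{lemma}\label{l:stab}
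For all continuous $a$ and $g$, and for both filters,
\[
F_i'\le Ce^{C\gamma}\bigl(F_i+m^3\Lambda t\,G\bigr),\qquad G=\sum_j\gamma_j^2\omega_j^{C_1}F_j .
\]
\end{lemma}

\begin{proof}
Each form $B\in\{A_i,S_i,P_i\}$ satisfies $e^{-\beta\gamma_i}B\le B'\le e^{\beta\gamma_i}B$, and hence
\begin{equation}\label{pert}
|(B'-B)(v,\varphi)|\le Ce^{C\gamma}\gamma_i\,B(v)^{1/2}B'(\varphi)^{1/2}.
\end{equation}
Write $\|\cdot\|$ for the norm of $S'$, and $\delta v=v'-v$ for any quantity $v$. Put $\eta^2=Ce^{C\gamma}\Lambda tG$, with $C$ large. Since $A'(\delta U,\cdot)=(A-A')(U,\cdot)$, the estimate \eqref{pert} gives $\|\delta v_0\|^2\le A'(\delta U)\le\eta^2$.

Consider one step of the filter and omit $\alpha$. With $y=\delta v-(E_D'-E_D)w$, the equations \eqref{euler} for the two fields give
\[
\delta x=y-E_D'\delta w,\qquad S'(\delta x,E_D'\varphi)-sP'(\delta w,\varphi)=-\varrho(\varphi),
\]
where
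\[
\varrho(\varphi)=(S'-S)(x,E_D'\varphi)+S\bigl(x,(E_D'-E_D)\varphi\bigr)-s(P'-P)(w,\varphi).
\]
By \eqref{pert}, \eqref{loc2}, the Cauchy--Schwarz inequality and $1/s\le t$,
\[
\|(E_D'-E_D)w\|\le\eta,\qquad |\varrho(\varphi)|\le\eta\bigl(\|E_D'\varphi\|^2+sP'(\varphi)\bigr)^{1/2}.
\]
Let $z\in\Wt$ solve $S'(E_D'z,E_D'\varphi)+sP'(z,\varphi)=\varrho(\varphi)$ for all $\varphi$. Then $\|E_D'z\|^2+sP'(z)\le\eta^2$.

The pair $(\delta x+E_D'z,\ \delta w-z)$ satisfies \eqref{euler} for the field $a+g$ and the datum $y$, so \eqref{pyth} holds for it. Consequently each of
\[
\|\delta x\|,\qquad \bigl(sP'(\delta w)\bigr)^{1/2},\qquad \|E_D'w'-E_Dw\|
\]
is at most $\|\delta v\|+3\eta$. By induction, all these differences are at most $(3m+1)\eta$ for $\alpha<m$. The triangle inequality in each term of $F_i'$ finishes the proof.
\end{proof}

The next lemma shows that, whatever the load, the energy does not concentrate where the field is large.

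\begin{lemma}\label{l:tilt}
Let $\cM_q=\E\sum_i\omega_i^qF_i$. For $q\ge2C_1$,
\[
\cM_q\le Ce^{Cq^2\sigma^2}m^7\Lambda^2t^2\,\E A(U).
\]
\end{lemma}

\begin{proof}
All $\cM_q$ are finite, because $A(U)\le A^0(U^0)\max_i\omega_i$. Let $X$ run through the six fields $\pm a$, $\pm\partial_1a$, $\pm\partial_2a$. The embedding $W^{1,4}\subset L^\infty$ bounds $\log\omega_i$ by $C\|\max_XX\|_{L^4(\Omega_i^*)}$. Jensen's inequality for the convex function $y\mapsto\exp(\max(3,y^{1/4}))$ then gives
\begin{equation}\label{jensen}
\omega_i^q\le e^3+\sum_X\int_{\Omega_i^*}e^{C_2qX(x)}dx .
\end{equation}
By the Cameron--Martin formula,
\[
\E\bigl[e^{C_2qX(x)}F_i(a)\bigr]\le e^{Cq^2\sigma^2}\,\E F_i(a+g),\qquad g(y)=C_2q\,\E[X(x)a(y)] .
\]
For $x\in\Omega_i^*$, \eqref{cov} shows that this $g$ satisfies $\gamma_j\le Cq\sigma^2\exp(-\operatorname{dist}(\Omega_i,\Omega_j))$. We apply Lemma \ref{l:stab} and sum over $i$. Since $q\ge1$ and $\omega_j\ge1$,
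\[
\cM_q\le Ce^{Cq^2\sigma^2}m^3\Lambda t\,\cM_{C_1}.
\]
The Cauchy--Schwarz inequality gives $\cM_{C_1}\le\cM_0^{1/2}\cM_q^{1/2}$. Finally, $\cM_0\le3m\,\E A(U)$.
\end{proof}

\begin{lemma}\label{l:tail}
There is $t_0\ge e$ such that, for $t\ge t_0$,
\[
\E\,\mu\bigl((0,1/t]\cup[\Lambda t,\infty)\bigr)\le C\Lambda^2\exp\bigl(-c\sigma^{-2}\log^2t\bigr)\,\E A(U).
\]
\end{lemma}

\begin{proof}
For the lower filter, the competitor $w=v_\alpha$ shows that $S(v_{\alpha+1})\le P(v_\alpha)/t$. By \eqref{loc1}, both filters therefore satisfy
\[
S(v_{\alpha+1})\le\sum_i\frac{C\omega_i^{C_1}}t\,\zeta_{i\alpha}.
\]
Here $\zeta_{i\alpha}=S_i(v_\alpha)$ for the lower filter and $\zeta_{i\alpha}=sP_i(w_\alpha)$ for the upper one. In both cases $\sum_i\zeta_{i\alpha}\le S(v_\alpha)$ and $\sum_\alpha\zeta_{i\alpha}\le F_i$. Let $r\ge2$. We apply $y\le\frac1{16}+(16y)^r$ to $y=C\omega_i^{C_1}/t$ and iterate:
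\[
S(v_m)\le16^{-m}A(U)+(C/t)^r\sum_i\omega_i^{C_1r}F_i .
\]
On its own tail, each filter multiplies the spectral components by at least $1/2$ in each step. The mass of that tail is thus at most $4^mS(v_m)$. By Lemma \ref{l:tilt}, its mean is at most
\[
\Bigl(4^{-m}+C\,4^mm^7\Lambda^2\,t^2(C/t)^re^{C_3r^2\sigma^2}\Bigr)\E A(U).
\]
Choose $r=\log t/(4C_3\sigma^2)$ and $m=\lceil r\log t/100\rceil$. If $t_0$ is large, then $r\ge16$ and $C/t\le t^{-1/2}$. Hence $t^2(C/t)^re^{C_3r^2\sigma^2}\le t^{-r/8}$ and $4^mm^7\le Ct^{r/50}$. The bracket is at most $C\Lambda^2t^{-r/100}$.
\end{proof}

\begin{theorem}\label{th:scal}
Every majorizing preconditioner, in particular \eqref{max}, is weakly scalable. For all $N$ and $0<\eps<1$,
\[
k_N(\eps)\le C\Bigl(1+\log\frac Hh\Bigr)\log\frac2\eps\ \exp\Bigl(C\sigma\sqrt{\log(2\Lambda/\eps)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $t=t_0\exp(C\sigma\sqrt{\log(2\Lambda/\eps)})$, with $C$ so large that Lemma \ref{l:tail} gives $\E\,\mu((0,1/t])\le\frac12\eps^2\E A(U)$. By Lemma \ref{l:local}, the rest of the spectrum lies in $[1/t,C\Lambda]$. Let $p$ be the Chebyshev polynomial of degree $k$ for this interval, normalized by $p(0)=1$. It is bounded by $1$ on $[0,1/t]$ and by $2\exp(-2k/\sqrt{C\Lambda t})$ on the interval. Hence $\E\,e_k\le\eps^2\E A(U)$ for $k\ge C\sqrt{\Lambda t}\,\log(2/\eps)$.
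\end{proof}

\begin{theorem}\label{th:reg}
For every regular preconditioner, all $N$ and $k$, and $0<\eps<1$,
\begin{align}
R_N(k)&\le\exp(-ck/\Lambda)+C\Lambda\exp\bigl(-c/(\Lambda\sigma^2)\bigr),\label{above}\\
k_N(\eps)&\le C\sqrt\Lambda\,\log\frac2\eps\ \exp\Bigl(C\sigma\sqrt{\log(N/\eps)}\Bigr).\label{below}
\end{align}
\end{theorem}

\begin{proof}
Let $c_0$ be the constant $c$ of Lemma \ref{l:tail}, and first let $k\le c_0/(4\sigma^2)$. Take $p(\lambda)=(1-\lambda/(\Lambda t_0))^k$. Then $p^2\le1$ on $(0,1/t_0]$ and $p^2\le\exp(-2k/(\Lambda t_0^2))$ on $[1/t_0,\Lambda t_0]$. For $j\ge1$ we have $p^2\le e^{2kj}$ on $[\Lambda t_0e^{j-1},\Lambda t_0e^j]$. Lemma \ref{l:tail} gives
\[
R_N(k)^2\le e^{-2k/(\Lambda t_0^2)}+C\Lambda^2\sum_{j\ge1}e^{2kj-c_0j^2/\sigma^2}
\le e^{-2k/(\Lambda t_0^2)}+C\Lambda^2e^{-c_0/(2\sigma^2)}.
\]
Since $R_N(k)$ is nonincreasing in $k$, \eqref{above} follows for all $k$.

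Let $\omega=\max_i\omega_i$. By \eqref{ext} and \eqref{loc1}, the condition number is at most $C\Lambda\omega^{2C_1}$. By \eqref{jensen}, $\E\,\omega^q\le CNe^{Cq^2\sigma^2}$. The formula $A(U)=\max_v\,(2\int fv-A(v))$ gives $A(U)\le\omega A^0(U^0)$ and $\E A(U)\ge e^{-\sigma^2/2}A^0(U^0)$. Taking $q=c\log t/\sigma^2$, we obtain for $t\ge C$
\[
\E\bigl[A(U)\mathbf 1_{\omega>t}\bigr]\le CN\exp(-c\sigma^{-2}\log^2t)\,\E A(U).
\]
This is at most $\frac12\eps^2\E A(U)$ for $t=C\exp(C\sigma\sqrt{\log(N/\eps)})$. On $\{\omega\le t\}$ the condition number bound for CG applies, and \eqref{below} follows.
\end{proof}

Theorems \ref{th:floor} and \ref{th:reg} together give the following, with constants as in Section 5.

\begin{coro}\label{cor}
Let the preconditioner be regular, and either exact or KL-based. This includes exact BDDC with $\rho$-scaling and mean-based BDDC. Then
\[
\exp(-C/\sigma^2)\le\eps_*\le C\exp(-c/\sigma^2).
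\]
For each fixed $\sigma$ and $\eps<\exp(-C/\sigma^2)$, and all large $N$,
\[
c\sigma\sqrt{\log N}\le\log k_N(\eps)\le C\sigma\sqrt{\log N}.
\]
\end{coro}

\section{Concluding remarks}

Raising the PC degree or the number of KL terms brings a stochastic BDDC preconditioner closer to the exact one, but the exact one is not weakly scalable either. What restores scalability here is a one-sided bound that holds on every subdomain, and Remark \ref{r:safe} obtains it by a scalar rescaling.

The lower bounds are asymptotic in $N$. Their constants depend on $H/h$ and are not optimized, so they do not predict the number of subdomains at which stagnation becomes visible. We report no computations. The bounds are proved for the worst load and for typical loads from a Gaussian family, and not for a prescribed smooth load. They do not conflict with the experiments in \cite{TZ}, where the correlation length is fixed and the subdomains shrink. Three dimensions, rougher fields and rounding errors are not treated.

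\end{document}
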